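# A Sharp Threshold for Efficiency of Maximum Likelihood in Upgraded Normal and Poisson Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $m$ from a normal or Poisson mixture is supplemented by $n$ observations from the mixing distribution $\eta$, where $m/n\to\infty$. The parameter ranges over a known compact interval, and $\eta$ has a continuous positive density on an unknown closed subinterval. We prove that the maximum likelihood estimator of the distribution function is asymptotically efficient in the $L_2$ norm if and only if $n\log\log m/\log m\to\infty$. Its error is then of exact order $(nd)^{-1/2}$, where $d!\approx m/n$, and we find the constant. For normal mixtures with known support, every square integrable linear functional is estimated efficiently once $n/d^4\to\infty$.

*Key words and phrases:* mixture model, deconvolution, maximum likelihood, efficiency, empirical likelihood.

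## 1. Introduction

Let $Z_1,\dots,Z_n$ be a sample from an unknown distribution $\eta$ with distribution function $F$. Let $X_1,\dots,X_m$ be an independent sample from the density $p(x\mid\eta)=\int p(x\mid z)\,d\eta(z)$, where the kernel is known. Van der Vaart and Wellner [13] call this an upgraded mixture model. They prove that a maximizer $\tilde\eta$ of

$$\gamma\mapsto\prod_{i=1}^m p(X_i\mid\gamma)\prod_{j=1}^n\gamma\{Z_j\}$$

exists and is consistent, whatever the relative sizes of the samples, and they raise the question of efficiency. They also point out that the mixture sample can be valuable even when it carries zero information on its own.

Direct observations are usually the expensive ones, so the case $n\ll m$ is of particular interest. How many of them does maximum likelihood need to be efficient, and what is the mixture sample then worth? We answer both questions for normal and Poisson mixtures over a compact interval, when $\eta$ has a continuous positive density $g$ on an unknown subinterval $[a,b]$.

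Let $d$ be the largest integer with $d!\le m/n$, so that $d\sim\log(m/n)/\log\log(m/n)$. The information bound for $F(t)$ turns out to be asymptotic to

$$\frac{v(t)}{nd},\qquad v(t)=\frac1\pi\,g(t)\sqrt{(t-a)(b-t)}.$$

Thus a sample with zero information about $F(t)$ reduces the variance by an unbounded factor. Our main result, Theorem 3.1, says that the maximum likelihood estimator is efficient for $F$ in $L_2(dt)$ exactly when $n/d\to\infty$. Equivalently,

$$n\gg\frac{\log m}{\log\log m}.$$

The estimator uses neither $d$ nor $[a,b]$. Its Wasserstein error is of order $(nd)^{-1/2}$. This is smaller than the order $n^{-1/2}$ for the direct sample alone, and smaller than the minimax order $\log\log m/\log m$ for the mixture sample alone (Wu and Yang [16], Miao et al. [9]).

The model goes back to Has'minskii and Ibragimov [6]. Bickel and Ritov [1] construct efficient sieve estimators. Limit theory for maximum likelihood is given by Vardi and Zhang [14] for multiplicative censoring, and by van der Vaart [12] for more general kernels. These limit theorems concern a nonvanishing fraction of direct observations. Chen [3] studies a tiny sample augmented by a massive one in other models.

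The mixture sample essentially determines the first $d$ moments of $\eta$, an idea that is central in [16]. So $\tilde\eta$ resembles an empirical likelihood estimator (Owen [10]) with $d$ constraints. The general results of [2, 7] allow at most $o(\sqrt n)$ constraints, whereas we need $o(n)$. In that range the weights need not be uniformly close to $1/n$, and mass may lie off the sample and outside $[a,b]$. We therefore do not linearize the likelihood equations in the main proof. Instead we obtain matching upper and lower bounds for the likelihood, and use the gap between them to control the estimator. The polynomial inequalities involved follow the approach of Mastroianni and Totik [8].

At the sharp threshold we obtain asymptotic normality at most points $t$, in the sense of Lebesgue measure. Every fixed $t$ is covered in Section 4, under stronger conditions. Unbounded parameter sets are not treated.

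## 2. The Information Bound

The following assumptions hold throughout.

- The parameter set $\mathscr Z$ is a compact interval. The kernel is $N(z,1)$, or it is Poisson with mean $z$ and $\mathscr Z\subset[0,\infty)$.
- The distribution $\eta$ is concentrated on $[a,b]\subset\mathscr Z$, where $a<b$. It has a continuous, strictly positive density $g$ on $[a,b]$.
- Limits are taken along a sequence of pairs $(m,n)$ with $n\ge1$ and $\rho=m/n\to\infty$.

Write $Q$ for the law of $X_1$, write $\hat Q$ and $\hat\eta$ for the two empirical distributions, and let $\gamma f=\int f\,d\gamma$. Unmarked norms are those of $L_2(\eta)$ or $L_2(Q)$.

Let $Ah(x)=E(h(Z)\mid X=x)$, with adjoint $A^*u(z)=E(u(X)\mid Z=z)$, and put $G=(1+\rho A^*A)^{-1}$. The efficient linear statistic for $\eta f$ is

$$Lf=(\hat\eta-\eta)Gf+\rho(\hat Q-Q)AGf .$$

Its variance is the Cramér–Rao bound

$$\sigma^2(f)=\frac{\langle f-\eta f,\,G(f-\eta f)\rangle}{n}=\sup_{\eta h=0}\frac{\langle f,h\rangle^2}{n\|h\|^2+m\|Ah\|^2}.$$

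An estimator is called efficient if its error equals $Lf$ up to a term of smaller order. Set $f_t=1_{(-\infty,t]}$ and $L(t)=Lf_t$. Then $L(t)=0$ for $t\notin(a,b)$.

In the proofs we rescale $z$ affinely so that $[a,b]=[-1,1]$. Constants $C$ depend only on the model and on $\eta$, unless a subscript says otherwise. For fixed $\varepsilon\in(0,1/8)$ let $d_\pm=\lfloor(1\pm\varepsilon)d\rfloor$. The symbol $\tau_d$ stands for any nonrandom sequence that tends to zero faster than every exponential in $d$. Then

$$d_-!\le\tau_d\,\rho,\qquad \rho\le\tau_d\,d_+!. \tag{2.1}$$

Let $\mathscr P_k$ be the polynomials of degree at most $k$. Let $\Pi_k$ be the projection on $\mathscr P_k$ in $L_2(\eta)$, with kernel $\Pi_k(z,z')$. For $k\le2d$, comparison with Legendre polynomials shows that the coefficients of $P\in\mathscr P_k$ are at most $C^d\|P\|$, and that $|\Pi_k(z,z')|\le Cd^2$ on $[-1,1]^2$.

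**Lemma 2.1.** *There are functions $c_k$ and $u_k$ with*

$$\frac{p(x\mid z)}{p(x\mid\eta)}=\sum_{k\ge0}c_k(x)z^k,\qquad A^*u_k(z)=z^k,\qquad Q(c_ju_k)=\delta_{jk},\qquad u_0=1.$$

*For $k\ge1$ they satisfy $\|c_k\|\le C^k/\sqrt{k!}$ and $\|u_k\|\le C^k\sqrt{k!}$. The $L_4(Q)$ norm of $c_k$ is at most $C^k(k!)^{-1/2}$ in the normal case and $C^k(k!)^{-1/4}$ in the Poisson case.*

*Proof.* In the normal case $p(x\mid\eta)\ge C^{-1}e^{-x^2/2-C|x|}$. In the Poisson case $p(x\mid\eta)\ge C^{-1}p(x\mid z_0)$, where $z_0$ is the midpoint of the support. For complex $z$ and $q=2,4$, direct integration therefore bounds the $L_q(Q)$ norm of $p(\cdot\mid z)/p(\cdot\mid\eta)$ by $Ce^{C|z|^2}$ and $Ce^{C|z|^q}$, respectively. Cauchy's estimates give the bounds on $c_k$.

Before rescaling, take for $u_k$ the Hermite polynomial or the falling factorial. Its conditional second moment is $\sum_j\binom kj^2j!\,z^{2k-2j}$ or $\sum_j\binom kj^2j!\,z^{2k-j}$, hence at most $C^kk!$. The binomial theorem preserves this bound under rescaling. Finally, compare coefficients in $\sum_jQ(c_ju_k)z^j=z^k$. ∎

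We shall repeatedly use an elementary variance bound. If $Y_j$ are independent copies of a centered vector $Y$ in a Hilbert space, with covariance $\Sigma$, then

$$\operatorname{Var}\Big\|n^{-1/2}\sum_{j\le n}Y_j\Big\|^2\le n^{-1}E\|Y\|^4+2\|\Sigma\|\operatorname{tr}\Sigma. \tag{2.2}$$

In particular, suppose that $n/d\to\infty$ and that a Hilbert space valued function $\Psi$ satisfies $\sup\|\Psi\|^2=O(d^2)$, $\eta\|\Psi\|^2=O(d)$ and $\sup_{\|h\|\le1}\|\eta(h\Psi)\|^2=o(d)$. Then

$$n\|(\hat\eta-\eta)\Psi\|^2=\eta\|\Psi\|^2+o_P(d). \tag{2.3}$$

**Theorem 2.2.** *For every $t\in(a,b)$ we have $nd\,\sigma^2(f_t)\to v(t)$. If $n/d\to\infty$, then also $\sqrt{nd}\,L(t)\Rightarrow N(0,v(t))$ and, in probability,*

$$nd\int L^2\,dt\to\int_a^b v\,dt,\qquad \sqrt{nd}\int|L|\,dt\to\int_a^b\sqrt{2v/\pi}\,dt.$$

*Proof.* Put $z=\cos\theta$, and identify functions and measures on $[-1,1]$ with even functions and measures on the circle. Then $\eta$ has density

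$$w(\theta)=\tfrac12g(\cos\theta)|\sin\theta|.$$

Let $t=\cos\theta_t$, and let $r_{t,k}$ be $f_t$ minus its Fourier sum of order $k$. The Fourier coefficients of $f_t$ have modulus $|\sin j\theta_t|/(\pi|j|)$. Parseval's identity and summation by parts give

$$k\int r_{t,k}^2\,d\theta\to\frac2\pi,\qquad |r_{t,k}(\theta)|\le\frac{C}{1+k|\theta-\theta_t|}\quad(0\le\theta\le\pi). \tag{2.4}$$

So $kr_{t,k}^2\,d\theta$ concentrates at $\pm\theta_t$, and $k\|r_{t,k}\|^2\to2w(\theta_t)/\pi=v(t)$.

The bounded function $h_{t,k}=r_{t,k+2}\sin^2\theta/w$ is orthogonal to $\mathscr P_k$ in $L_2(\eta)$. Hence $\langle f_t,h_{t,k}\rangle=\langle r_{t,k},h_{t,k}\rangle$, and (2.4) gives

$$k\,\langle f_t,h_{t,k}\rangle^2/\|h_{t,k}\|^2\to v(t). \tag{2.5}$$

These are matching upper and lower bounds for the distance from $f_t$ to $\mathscr P_k$. Thus $k\|f_t-\Pi_kf_t\|^2\to v(t)$, boundedly in $t$.

By Lemma 2.1 and (2.1), each $P\in\mathscr P_{d_-}$ equals $A^*u$ for some $u$ with $\|u\|^2\le\tau_d\rho\|P\|^2$. Therefore

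$$n\operatorname{Var}LP\le\langle u,AGA^*u\rangle\le\|u\|^2/\rho\le\tau_d\|P\|^2.$$

If $f\perp\mathscr P_{d_+}$, then $Af=\sum_{k>d_+}c_k\,\eta(z^kf)$, and so

$$n\operatorname{Var}\big(Lf-(\hat\eta-\eta)f\big)\le\langle f,(1-G)f\rangle\le\rho\|Af\|^2\le\tau_d\|f\|^2.$$

The remaining component $(\Pi_{d_+}-\Pi_{d_-})f_t$ has squared norm at most $(C\varepsilon+o(1))/d$, and always $n\operatorname{Var}Lf\le\|f\|^2$. Define

$$L_0(t)=(\hat\eta-\eta)(f_t-\Pi_df_t),\qquad L_1(t)=(\hat\eta-\eta)r_{t,d}.$$

Since $\varepsilon$ is arbitrary, we obtain

$$nd\,E\big(L(t)-L_i(t)\big)^2\to0\quad\text{boundedly in }t \tag{2.6}$$

for $i=0$. The case $i=1$ follows by Pythagoras' theorem.

If $n/d\to\infty$, Lindeberg's theorem applies to $L_1(t)$, because $r_{t,d}$ is bounded and has variance asymptotic to $v(t)/d$. For the squared norm apply (2.3) to $\Psi(z)=d\,r_{\cdot,d}(z)\in L_2(dt)$. Here $\|\eta(h\Psi)\|\le C\|h\|\log d$, by (2.4) and Young's inequality.

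Finally, the mean of $\sqrt{nd}\int|L_1|\,dt$ converges by uniform integrability. Its variance is $O(\log^2d/d)$ by (2.4) and the Efron–Stein inequality. ∎

*Note.* When $n/d\to\infty$ the bound also applies to biased estimators. Consider the submodel $(1+sh_{t,d_+})\eta$ with $|s|\le(d/n)^{1/4}$. Its Fisher information is $(1+o(1))n\|h_{t,d_+}\|^2$, which is of order $n/d$. A smooth prior on this range of $s$ has information of order $(n/d)^{1/2}$. By the van Trees inequality [5] and (2.5), every estimator of $F(t)$ has maximal mean squared error at least $(1-o(1))v(t)/(nd_+)$ on the submodel.

## 3. Efficiency

Let $\tilde\eta$ be any maximum likelihood estimator over the probability measures on $\mathscr Z$, and let $\tilde F$ be its distribution function. A maximizer exists because $\mathscr Z$ is compact and the kernel is continuous in $z$ [13, Theorem 2.1 and Lemma 2.2].

**Theorem 3.1.** *Under the assumptions of Section 2,*

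$$nd\int\big(\tilde F(t)-F(t)-L(t)\big)^2dt\to0\quad\text{in probability} \tag{3.1}$$

*if and only if $n/d\to\infty$. In that case, in probability,*

$$nd\int(\tilde F-F)^2dt\to\int_a^bv\,dt,\qquad\sqrt{nd}\int|\tilde F-F|\,dt\to\int_a^b\sqrt{2v/\pi}\,dt.$$

*In that case, moreover, the bounded Lipschitz distance between the law of $\sqrt{nd}(\tilde F-F)(t)$ and $N(0,v(t))$ tends to zero in Lebesgue measure on $(a,b)$.*

We prepare the proof with four lemmas. The $Z_j$ are almost surely distinct, and $\tilde\eta$ maximizes $\ell-J$, where

$$\ell(\gamma)=\sum_i\log\frac{p(X_i\mid\gamma)}{p(X_i\mid\eta)},\qquad J(\gamma)=-\sum_j\log\big(n\gamma\{Z_j\}\big)\ge0.$$

Put $\Delta_k(\gamma)=(\gamma-\eta)z^k$ and $s(\gamma)=\sqrt n\sup_t|(\gamma-\eta)f_t|$. Note that $J/n$ is a Kullback–Leibler divergence. Integration by parts and Pinsker's inequality give

$$|\Delta_k|\le C^ks/\sqrt n,\qquad n\|\gamma-\hat\eta\|_{TV}^2\le CJ,\qquad s^2\le J+O_P(1). \tag{3.2}$$

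Let $\Phi(y)=y-1-\log y$. Let $H$ be the Huber function, equal to $u^2/2$ for $|u|\le\varepsilon$ and to $\varepsilon|u|-\varepsilon^2/2$ otherwise. It is convex, and $H(cu)\le c^2H(u)$ for $c\ge1$. Furthermore,

$$\Phi(1+u)\ge(1-\varepsilon)H(u),\qquad |yu|\le cH(u)+\frac{y^2}{2c}\quad\text{if }|y|\le c\varepsilon. \tag{3.3}$$

The first lemma contains everything needed about the mixture sample.

**Lemma 3.2.** *The following hold for arbitrary random probability measures $\gamma$ on $\mathscr Z$.*

(i) *$\ell(\gamma)\le d/2+o_P(1)\,(d+s(\gamma)^2)$.*

(ii) *If $s(\gamma)=O_P(d)$ and $\ell(\gamma)\ge-O_P(d^2)$, then $\max_{k\le d_-}|\Delta_k(\gamma)|=O_P(\tau_d/\sqrt n)$ for every $\varepsilon$.*

(iii) *There is a random polynomial $q$, with $\eta q=0$ and $\sup_{[-1,1]}|q|=O_P(\tau_d/\sqrt n)$, that has the following property. If $s(\gamma)=O_P(d)$ and $\gamma$ agrees with $(1+q)\eta$ on $\mathscr P_{d_+}$, then $\ell(\gamma)=d_-/2+o_P(d)$. If it agrees with $\eta$ there instead, then $\ell(\gamma)=o_P(1)$.*

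*Proof.* Write

$$R=\frac{p(\cdot\mid\gamma)}{p(\cdot\mid\eta)}-1=\sum_{k\ge1}\Delta_kc_k=R_1+R_2,$$

where $R_1$ collects the terms with $k\le d_+$. By Lemma 2.1, (2.1) and (3.2), uniformly in $\gamma$,

$$|m\hat QR_2|+(m\hat QR_2^2)^{1/2}\le O_P(\tau_d)\,s(\gamma). \tag{3.4}$$

This also bounds $\max_i|R_2(X_i)|$.

Orthonormalize $c_1,c_2,\dots$ in $L_2(Q)$ to obtain centered functions $e_k=\sum_{j\le k}Q(e_ku_j)c_j$. Let $e=(e_1,\dots,e_D)$ and $Y=\sqrt m\,\hat Qe$. Here $D=d_-$, and in the normal case we also allow $D=d_+$. Lemma 2.1 gives $Q|e|^4\le\tau_dm$. By Markov's inequality and (2.2),

$$\|\hat Qee^T-I\|=o_P(1),\qquad\max_i|e(X_i)|=O_P(\tau_d\sqrt m),\qquad|Y|^2=D+o_P(d). \tag{3.5}$$

For (iii) take $D=d_-$ and write $m^{-1/2}Y^Te=\sum_{k=1}^{d_-}b_kc_k$. Pairing with $u_k$ shows that $\max|b_k|=O_P(\tau_d/\sqrt n)$. Set the other $b_k$ equal to zero, and let $q\in\mathscr P_{d_+}$ solve $\eta(qz^k)=b_k$ for $0\le k\le d_+$. Then $\sup|q|\le C^d\max|b_k|$. For the measures in (iii) we have $R_1=m^{-1/2}Y^Te$ or $R_1=0$. A second order expansion of the logarithm, with (3.4) and (3.5), proves (iii).

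*Parts (i) and (ii), normal kernel.* Take $D=d_+$ and $T=\sqrt m\|R_1\|$. By convexity, $H(R)\ge(1-\varepsilon)H(R_1)-R_2^2/(2\varepsilon)$. If $T\le d^3$, then $\max_i|R_1(X_i)|=o_P(1)$ and $m\hat QH(R_1)=(1+o_P(1))T^2/2$. Convexity along rays gives a lower bound for larger $T$. Hence, with probability tending to one,

$$\ell(\gamma)\le|Y|\,T-\tfrac12(1-3\varepsilon)\,T\min(T,d^3)+O_P(\tau_d)(1+s^2).$$

This gives (i), since $\varepsilon$ is arbitrary. Under the conditions of (ii) it gives $T=O_P(d)$. Then

$$|\Delta_k|=|Q(R_1u_k)|\le C^kT\sqrt{k!/m},\qquad 1\le k\le d_+, \tag{3.6}$$

and (ii) follows from (2.1).

*Parts (i) and (ii), Poisson kernel.* Let $M_x$ be the number of $X_i$ equal to $x$, and let $\nu_x=EM_x$. Then $C^{-x-1}\le x!\,\nu_x/m\le C^{x+1}$ and $|R(x)|\le C^{x+1}s/\sqrt n$. We have

$$\ell(\gamma)=\sum_x\big[M_x\log(1+R(x))-\nu_xR(x)\big].$$

Each term is at most $(M_x-\nu_x)R(x)$. Since $E|M_x-\nu_x|\le\sqrt{\nu_x}$, the terms with $x>d_+$ contribute at most $O_P(\tau_d)s$.

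Each term is also at most

$$\Gamma_x=M_x\log(M_x/\nu_x)-M_x+\nu_x\le(M_x-\nu_x)^2/\nu_x.$$

So the sum of $\Gamma_x$ over $d_-<x\le d_+$ has mean at most $2\varepsilon d+1$. For $x\le d_-$ we have $1/\nu_x\le\tau_d/n$. There $M_x/\nu_x\to1$ uniformly in probability, and Taylor expansion with (2.2) gives $\sum_{x\le d_-}\Gamma_x=d_-/2+o_P(d)$. This proves (i).

For $x\le d_-$ the term falls short of $\Gamma_x$ by $M_x\Phi\big(\nu_x(1+R(x))/M_x\big)$. Under the conditions of (ii) these deficits sum to $O_P(d^2)$, whence $\max_{x\le d_-}|R(x)|=O_P(\tau_d/\sqrt n)$. The same bound then holds for $(\gamma-\eta)(e^{-\lambda}\lambda^x)$, where $\lambda$ is the Poisson mean.

Now expand $\lambda^k=\sum_je^{-\lambda}\lambda^{k+j}/j!$ for $k\le(1-2\varepsilon)d$. The terms with $k+j>d_-$ contribute at most $\tau_ds/\sqrt n$ to $(\gamma-\eta)\lambda^k$. This proves (ii) with $2\varepsilon$ in place of $\varepsilon$, which suffices. ∎

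The next three lemmas concern the direct sample, and in them we assume $n/d\to\infty$. On the circle put

$$w_d=w+1/d,\qquad K(\theta)=d(1+d|\theta|)^{-3}\quad(|\theta|\le\pi).$$

Since $w_d(\theta)\le Cw_d(\theta')(1+d|\theta-\theta'|)$, we have $K*w_d\le Cw_d$ and $K*(1/w_d)\le C/w_d$. By Jensen's inequality it follows that

$$\int\frac{(K*(|h|w))^2}{w_d}\,d\theta\le C\|h\|^2. \tag{3.7}$$

For a smooth, even, compactly supported $\varphi$ with values in $[0,1]$, define

$$W(\theta)=\frac1{2\pi}\sum_k\varphi(k/d)e^{ik\theta},\qquad W(\theta,\theta')=\frac{W(\theta-\theta')+W(\theta+\theta')}2.$$

Summation by parts gives $|W|+|W'|/d\le C_\varphi K$. Take $\varphi=1$ on $[-2,2]$ to see that every $\psi\in\mathscr P_{2d}$ satisfies

$$|\psi|+|\partial_\theta\psi|/d\le C\psi^\sharp,\qquad\text{where }\psi^\sharp=K*|\psi|. \tag{3.8}$$

The functions $K$, $w_d$ and $\psi^\sharp$ vary by at most a constant factor over distances $1/d$.

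Fix $\delta\in(0,\varepsilon)$, to be chosen small depending on $\varepsilon$. Divide $[0,\pi]$ into $\lceil\pi d/\delta\rceil$ equal cells. Call a cell $B$ *good* if $|\hat\eta(B)/\eta(B)-1|\le\delta$, and *bad* otherwise. Let $\xi$ be the restriction of $\hat\eta-\eta$ to the good cells. Let $\beta$ equal $1+\hat\eta(B)/\eta(B)$ on each bad cell $B$, and zero elsewhere. On a good cell,

$$\Big|\int_Bf\,d\xi\Big|\le\eta(B)\big(\delta\sup_B|f|+2\operatorname{osc}_Bf\big). \tag{3.9}$$

**Lemma 3.3.** *We have $\eta\beta\le\eta\beta^2=o_P(d/n)$. Moreover, for $\psi\in\mathscr P_{2d}$,*

$$\int H(\psi^\sharp)\,w_d\,d\theta\le C\,\eta H(\psi),$$

*and the same holds with $u^2$ in place of $H(u)$.*

*Proof.* Let $N=n\hat\eta(B)$ and $\nu=n\eta(B)$. A bad cell contributes $(N+\nu)^2/\nu\le C_\delta(N-\nu)^2/\nu$ to $n\eta\beta^2$. By the second and fourth moments of $N$, the expected contribution of a cell is at most $C_\delta\min(1,1/\nu)$. There are $O(d)$ cells, and $\nu\to\infty$ uniformly outside any neighbourhood of $0$ and $\pi$. This proves the first claim.

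Denote the integral in the second claim by $S$. Jensen's inequality gives $S\le C\int H(\psi)w_d\,d\theta$. By (3.8), the set $|\sin\theta|\le\kappa/d$ contributes at most $C\kappa S$ to the right side. Elsewhere $w_d\le Cw/\kappa$. Take $\kappa$ small. ∎

The dual of the problem of minimizing $J$ under moment constraints involves the function

$$U(\psi)=n\hat\eta\log(1-\psi)+n\eta\psi=-n(\hat\eta-\eta)\psi-n\hat\eta\,\Phi(1-\psi).$$

**Lemma 3.4.** *Let $q$ be as in Lemma 3.2. With probability tending to one there is a probability measure $\gamma$ on $[-1,1]$ that agrees with $(1+q)\eta$ on $\mathscr P_{d_+}$ and has $J(\gamma)\le(\frac12+C\varepsilon)d$.*

*Proof.* We first bound $U(\psi)$, cell by cell, for $\psi\in\mathscr P_{d_+}$ with $\psi\le1$ on $[-1,1]$. By (3.8), the oscillation of $H(\psi)$ on a cell is at most $C\delta H(\psi^\sharp)$. By (3.3) and (3.9), a good cell therefore contributes at most

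$$-n\int_B\psi\,d\xi-(1-\varepsilon)n\int_BH(\psi)\,d\eta+C\delta n\int_BH(\psi^\sharp)\,d\eta.$$

On a bad cell let $M=\sup_B|\psi|$, with $N$ and $\nu$ as before. We use

$$N\log(1+M)\le\frac{N^2}{\delta\varepsilon\nu}+\delta\varepsilon\nu M,\qquad\varepsilon M\le H(M)+1,\qquad\psi\le2-H(\psi).$$

The first inequality comes from $1+M\le(1+1/c)(1+cM)$ with $c=\delta\varepsilon\nu/N$. The last one is where $\psi\le1$ is needed. Thus a bad cell contributes at most

$$C_{\varepsilon,\delta}\,n\int_B\beta^2d\eta-n\int_BH(\psi)\,d\eta+C\delta n\int_BH(\psi^\sharp)\,d\eta.$$

Sum over the cells and apply Lemma 3.3. For small $\delta$, uniformly in $\psi$,

$$U(\psi)\le-n\xi\psi-(1-2\varepsilon)\,n\,\eta H(\psi)+o_P(d). \tag{3.10}$$

Choose $\varphi$ equal to one on $[-1-\varepsilon,1+\varepsilon]$ and supported in $[-1-2\varepsilon,1+2\varepsilon]$. Then $\xi\psi=\int(W*\xi)\psi\,d\theta$, and $|W*\xi|\le C_\varepsilon\delta w_d$ by (3.9).

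Let $\bar w=w+\kappa/d$. By Lemma 3.3 we can fix $\kappa=\kappa(\varepsilon)\in(0,1)$ so that $\int H(\psi)\bar w\,d\theta\le(1+\varepsilon)\eta H(\psi)$. For small $\delta$ we may apply (3.3) with $y=(W*\xi)/\bar w$ and $c=1-4\varepsilon$. This gives

$$|\xi\psi|\le(1-3\varepsilon)\,\eta H(\psi)+\frac1{2(1-4\varepsilon)}\int\frac{(W*\xi)^2}{\bar w}\,d\theta. \tag{3.11}$$

The difference between $W*\xi$ and $W*(\hat\eta-\eta)$ is bounded by $C_\varepsilon K*(\beta w)$. By (3.7), its squared norm in $L_2(d\theta/\bar w)$ is $o_P(d/n)$.

Apply (2.3) in this space to $\Psi(\theta')=W(\cdot,\theta')$. Its conditions follow from (3.7) and the bound $\|\Psi(\theta')\|^2\le C_\varepsilon d/w_d(\theta')$. For $\theta'\ne0,\pi$, Parseval's identity gives $w(\theta')\|\Psi(\theta')\|^2/d\to\int\varphi^2/(4\pi)$. By dominated convergence, $\eta\|\Psi\|^2/d\to\frac12\int\varphi^2\le1+2\varepsilon$. So the integral in (3.11) is at most $(1+2\varepsilon+o_P(1))d/n$.

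By (3.3) we also have $n\eta(q\psi)\le\varepsilon n\,\eta H(\psi)+o_P(1)$. Combining this with (3.10) and (3.11), with probability tending to one,

$$\sup_\psi\,\big[U(\psi)+n\eta(q\psi)\big]\le(\tfrac12+C\varepsilon)d. \tag{3.12}$$

The supremum is attained, because the objective is upper semicontinuous and tends to $-\infty$ as the nonnegative polynomial $1-\psi$ becomes large. At a maximizer $\psi$, consider the functional

$$P\mapsto\eta\big((1+q)P\big)-\hat\eta\big(P/(1-\psi)\big)\qquad\text{on }\mathscr P_{d_+}.$$

It is nonnegative when $P\ge0$ on $[-1,1]$, and it vanishes at $P=1-\psi$. The first property implies, by the Hahn–Banach and Riesz theorems, that it is represented by a positive measure $\gamma_0$ on $[-1,1]$. The second says that $\eta((1+q)\psi)=0$.

Hence $\gamma=\hat\eta/(1-\psi)+\gamma_0$ has the required moments. It satisfies $J(\gamma)\le n\hat\eta\log(1-\psi)$, which is the supremum in (3.12). ∎

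For the matching lower bound we approximate

$$\psi_0=-\int\Pi_d(\cdot,z)\,d(\hat\eta-\eta)(z)$$

by a polynomial that is uniformly small on $[-1,1]$ and controlled outside. Note that $\langle\psi_0,P\rangle=-(\hat\eta-\eta)P$ for $P\in\mathscr P_d$, and that $n\|\psi_0\|^2=d+o_P(d)$ by (2.3). Let $T_D$ be the Chebyshev polynomial whose degree $D$ is the largest even integer not exceeding $d_-$.

**Lemma 3.5.** *For small enough $\delta$ there is a random $\psi_*\in\mathscr P_{d_-}$ such that, with probability tending to one,*

$$\sup_{[-1,1]}|\psi_*|\le\varepsilon,\qquad n\|\psi_*-\psi_0\|^2\le C\varepsilon d,\qquad U(\psi_*)\ge(\tfrac12-C\varepsilon)d.$$

*Moreover, $\sup_{|z|>1}|\psi_*(z)|/T_D(z)=o_P(\sqrt{d/n})$.*

*Proof.* Now take $\varphi$ equal to one on $[-1+3\varepsilon,1-3\varepsilon]$ and supported in $[-1+2\varepsilon,1-2\varepsilon]$. Choose a smooth even function $\chi$ on the circle that vanishes near $0$ and $\pi$, with $0\le\chi w\le1$ and $\int\chi w\,d\theta\ge2\pi(1-\varepsilon)$. Put

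$$\psi_*=-W*(\chi\xi).$$

By (3.9), $|\psi_*|\le C_\varepsilon\delta\le\varepsilon$ on $[-1,1]$.

Replacing $\xi$ by $\hat\eta-\eta$ changes $\psi_*$ by $o_P(\sqrt{d/n})$ in $L_2(\eta)$, by (3.7). Apply (2.3) to $\Psi(\theta')=\chi(\theta')W(\cdot,\theta')-\Pi_d(\cdot,\theta')\in L_2(\eta)$; its conditions hold as before. By the reproducing property of $\Pi_d$,

$$\frac{\eta\|\Psi\|^2}d\to\frac{\int\varphi^2}{4\pi}\int\chi^2w^2d\theta-\frac{\int\varphi}{2\pi}\int\chi w\,d\theta+1\le8\varepsilon.$$

This proves the second claim.

By (3.9) and Lemma 3.3,

$$\hat\eta\psi_*^2\le(1+C\delta)\|\psi_*\|^2+\eta\beta. \tag{3.13}$$

Also $\Phi(1-\psi_*)\le(\frac12+\varepsilon)\psi_*^2$. Hence

$$U(\psi_*)\ge n\langle\psi_0,\psi_*\rangle-\tfrac n2\|\psi_*\|^2-C\varepsilon d=\tfrac n2\|\psi_0\|^2-\tfrac n2\|\psi_*-\psi_0\|^2-C\varepsilon d,$$

which gives the third claim.

For real $z$ with $|z|>1$, write $z=\cos\theta$ with $\theta=iy$ or $\theta=\pi+iy$, where $y>0$. The definition of $\psi_*$ remains valid there by analytic continuation. For $\theta'$ in the support of $\chi$, the number $\zeta=e^{i(\theta-\theta')}$ is bounded away from $1$.

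Multiply the sums defining $W(\theta-\theta')$ and $W'(\theta-\theta')$ by $(1-\zeta)^2$. The new coefficients are second differences of $\varphi(k/d)$ and of $k\varphi(k/d)$, and their absolute sums are bounded. Both $|W|$ and $|W'|$ are therefore at most $C_\varepsilon e^{Dy}\le2C_\varepsilon T_D(z)$ at these points. Integration by parts in $\theta'$ gives

$$|\psi_*(z)|\le C_\varepsilon T_D(z)\Big(\sup_t|(\hat\eta-\eta)f_t|+\eta\beta\Big),$$

and the last factor is $o_P(\sqrt{d/n})$. ∎

*Proof of Theorem 3.1.* **Case 1.** $n/d\to\infty$.

*Step 1: the moments of $\tilde\eta$.* The measure $\gamma$ of Lemma 3.4 has $\ell(\gamma)-J(\gamma)\ge-C\varepsilon d$ with probability tending to one, by Lemma 3.2(iii). Since $\varepsilon$ is arbitrary, $\ell(\tilde\eta)-J(\tilde\eta)\ge-o_P(d)$. Parts (i) and (ii) of that lemma, together with (3.2), now give

$$J(\tilde\eta)\le d/2+o_P(d),\qquad\max_{k\le d_-}|\Delta_k(\tilde\eta)|=O_P(\tau_d/\sqrt n). \tag{3.14}$$

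Expand $e^{iyz}$ in powers of $z$. Use (3.14) for the orders up to $d/2$, and (3.2) for the others. For a small constant $c_0$ this gives

$$\sup_{|y|\le c_0d}\big|(\tilde\eta-\eta)e^{iyz}\big|/|y|=O_P(e^{-d}/\sqrt n). \tag{3.15}$$

Esseen's inequality [4, XVI.3] bounds $\sup|\tilde F-F|$ by the integral of this ratio over $|y|\le c_0d$, plus $24\sup g/(\pi c_0d)$. Therefore, with probability tending to one,

$$\sup_t|\tilde F(t)-F(t)|\le C/d. \tag{3.16}$$

*Step 2: the weights of $\tilde\eta$.* Write $\tilde\eta=\alpha\hat\eta+\gamma_0$, where $\gamma_0$ is the part off the sample, and put $y_*=\alpha(1-\psi_*)$. Direct substitution gives the identity

$$n\hat\eta\,\Phi(y_*)+n\gamma_0(1-\psi_*)=J(\tilde\eta)-U(\psi_*)-n(\tilde\eta-\eta)\psi_*.$$

The last term is $o_P(1)$ by (3.14).

To handle the mass outside $[-1,1]$, recall that $|T_D|\le1$ inside this interval and $T_D\ge1$ outside. Hence

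$$\int_{|z|>1}T_D\,d\tilde\eta\le|(\tilde\eta-\eta)T_D|+|(\hat\eta-\eta)T_D|+C\|\tilde\eta-\hat\eta\|_{TV}=O_P(\sqrt{d/n}).$$

So $\int_{|z|>1}|\psi_*|\,d\tilde\eta=o_P(d/n)$ by Lemma 3.5. The identity, (3.14) and Lemma 3.5 then show that, with probability tending to one,

$$\hat\eta\,\Phi(y_*)+\gamma_0(\mathscr Z)\le C\varepsilon d/n. \tag{3.17}$$

*Step 3: the distribution function.* The signed measure $\mu=\tilde\eta-\hat\eta-\psi_0\eta$ has total mass zero and distribution function $\tilde F-F-L_0$. Its moments up to order $d$ are those of $\tilde\eta-\eta$. Its moment of any order $k$ is at most $C^kO_P(\sqrt{d/n})$. So (3.15) holds for $\mu$ as well.

Define

$$\omega_t(z)=e^{-d(t-z)}1_{\{z\le t\}},\qquad\|\mu\|_*^2=d^2\int(\mu\omega_t)^2dt=\frac{d^2}{2\pi}\int\frac{|\mu e^{iyz}|^2}{d^2+y^2}\,dy.$$

By Plancherel's theorem,

$$\int(\tilde F-F-L_0)^2dt\le Cd^{-2}\|\mu\|_*^2+o_P(1/(nd)).$$

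It therefore suffices to show that $\|\mu\|_*^2\le C\varepsilon d/n$ with probability tending to one.

Suppose that a positive measure $\lambda$ gives mass at most $C/d$ to every interval of length $1/d$. Then the Cauchy–Schwarz inequality gives

$$\|f\lambda\|_*^2\le C\,\lambda f^2. \tag{3.18}$$

This applies to $\eta$, to $\hat\eta$ restricted to the good cells, and by (3.16) to $\tilde\eta$.

A signed measure that lives on the bad cells and is dominated by $C(\hat\eta+\eta)$ integrates $\omega_t$ to at most $C\int\beta(z)e^{-d|t-z|}d\eta(z)$ in absolute value. Its squared norm $\|\cdot\|_*^2$ is thus at most $C\eta\beta^2=o_P(d/n)$. We call such measures negligible.

Now decompose

$$\mu=(\psi_*-\psi_0)\eta+\psi_*(\hat\eta-\eta)+(\alpha-1-\psi_*)\hat\eta+\gamma_0.$$

The first term has the required bound by (3.18) and Lemma 3.5.

The second term is $\psi_*\xi$ plus a negligible measure. Apply (3.9), treating the cell that contains $t$ separately, to obtain

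$$|\xi(\psi_*\omega_t)|\le C\int\big(\delta e^{-d|t-z|}+1_{\{|t-z|\le\delta/d\}}\big)\psi_*^\sharp(z)\,d\eta(z).$$

By Young's inequality and Lemma 3.3, $\|\psi_*\xi\|_*^2\le C\delta^2\|\psi_*\|^2\le C\varepsilon d/n$.

At sample points with $y_*\le2$ we have $|\alpha-1-\psi_*|\le2(|y_*-1|+\psi_*^2)$. This part of the third term is negligible on the bad cells. On the good cells its squared norm is at most $C\hat\eta\,\Phi(y_*)+C\varepsilon^2\hat\eta\psi_*^2$, by (3.18). Now use (3.13) and (3.17).

What remains is dominated by the restriction of $\tilde\eta$ to the set of points that are off the sample or have $y_*>2$. By (3.18), its squared norm is at most $C$ times the $\tilde\eta$ mass of this set. Since $\alpha\le C\Phi(y_*)$ when $y_*>2$, this mass is at most $C\varepsilon d/n$ by (3.17).

Together with (2.6) this proves (3.1). The further assertions follow from Theorem 2.2.

**Case 2.** $n/d\to c<\infty$ along a subsequence.

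Define $\psi_0$ with $d_+$ in place of $d$, and put $\gamma=\kappa\hat\eta+(1-\kappa+\kappa\psi_0)\eta$ with $\kappa=d^{-3}$. Since $|\psi_0|\le Cd^2$, this is a probability measure for large $d$. It agrees with $\eta$ on $\mathscr P_{d_+}$ and has $J(\gamma)=O(d\log d)$. By Lemma 3.2(iii), $\ell(\tilde\eta)\ge-O_P(d\log d)$. Also $s(\tilde\eta)\le\sqrt n$. So Lemma 3.2(ii) applies, and (3.15) and (3.16) remain valid.

If $c=0$, then $nd\int(\tilde F-F)^2dt\to0$ in probability. On the other hand, $nd\int L_1^2\,dt$ has mean tending to $\int v\,dt>0$, and it has bounded variance by (2.2) and (2.4). So it does not tend to zero in probability, and (3.1) fails.

Let $c>0$ and fix $t\in(-1,1)$. The Fourier sums of $f_t$ tend to $1/2$ at the jump and have derivative $O(d)$. Hence $r_{t,d}\ge1/4$ on an interval $[t-c_t/d,t]$ with $c_t>0$. For each $k$, the probability that exactly $k$ sample points fall in this interval has a positive limit. Given this event, those points contribute at least $k/4$ to

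$$nL_1(t)=\sum_jr_{t,d}(Z_j)-n\eta r_{t,d}.$$

The conditional second moment of the rest has an upper limit bounded independently of $k$, because $n\|r_{t,d}\|^2=O(1)$. Therefore $\liminf P(|nL_1(t)|>M)>0$ for every $M$.

Take $M=Cc+2$, with $C$ from (3.16). By Fatou's lemma, the set of $t$ with $n|\tilde F-F-L_1|(t)\ge1$ has expected Lebesgue measure bounded away from zero. By (2.6), (3.1) fails again. ∎

*Note.* Failure of (3.1) does not mean that the error is large. When $n=o(d)$, the bound (3.16) is of smaller order than $(nd)^{-1/2}$. Below the threshold, positivity and the known moments already confine $\tilde F$ so tightly that the Cramér–Rao bound no longer describes it.

## 4. Individual Functionals

With known support and a higher power of $\log m$ direct observations, efficiency holds for each functional separately. The proof uses an exact identity for the error, in the spirit of van der Laan [11]. We do not claim that the exponent $4$ is sharp.

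**Theorem 4.1.** *In addition to the assumptions of Section 2, let the kernel be normal, let $\mathscr Z=[a,b]$, and let $n/d^4\to\infty$. Then, for every nonrandom sequence of nonconstant $f\in L_2(\eta)$,*

$$(\tilde\eta-\eta)f=Lf+o_P(\sigma(f)).$$

*In particular, $\sqrt{nd}\,(\tilde F(t)-F(t))\Rightarrow N(0,v(t))$ for every $t\in(a,b)$.*

*Proof.* Let $R=p(\cdot\mid\tilde\eta)/p(\cdot\mid\eta)-1$. By Step 1 above and the proof of Lemma 3.2, we have $T=O_P(d)$, $\max_i|R(X_i)|=O_P(\tau_d)$ and $m\hat QR^2=O_P(d^2)$. Define

$$\psi(z)=\rho\Big(\hat Q\frac{p(\cdot\mid z)}{p(\cdot\mid\tilde\eta)}-1\Big).$$

Differentiating the log likelihood along bounded tilts of $\tilde\eta$ gives $(1-\psi)\tilde\eta=\hat\eta$.

For $k\ge1$, the coefficient of $z^k$ in $\psi$ is $\rho\hat Q(c_k/(1+R))$. Its modulus is at most $\rho|\hat Qc_k|+2\rho(\hat Qc_k^2\,\hat QR^2)^{1/2}$. Therefore $\psi=\psi_1+\psi_2$, where $\psi_1\in\mathscr P_{d_+}$ and $\sup_{\mathscr Z}|\psi_2|=O_P(\tau_d/\sqrt n)$. Furthermore,

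$$n\hat\eta\min(\psi^2,1)\le Cn\hat\eta\,\Phi\big(1/(1-\psi)\big)\le CJ(\tilde\eta)=O_P(d). \tag{4.1}$$

If $\sup|\psi_1|>1/4$, then Markov's inequality for polynomials gives an interval of length $1/(Cd^2)$ on which $|\psi_1|\ge1/8$. Since $n/d^4\to\infty$, with probability tending to one every such interval contains at least $n/(Cd^2)$ sample points. This contradicts (4.1). So with probability tending to one $\sup|\psi|\le1/2$ and $\tilde\eta=\hat\eta/(1-\psi)$.

The empirical Gram matrix of an orthonormal basis of $\mathscr P_{d_+}$ differs from the identity by $O_P(\sqrt{d^3/n})$. Thus (4.1) gives $\|\psi_1\|^2+\hat\eta\psi^2=O_P(d/n)$ and $\sup\psi^2=O_P(d^3/n)$.

We may assume $\eta f=0$. Let $h=Gf$ and $u=Ah$, so that $f=h+\rho A^*u$ and

$$\sigma^2(f)=\|h\|^2/n+\rho^2\|u\|^2/m.$$

We have $\tilde\eta-\hat\eta=\psi\tilde\eta$, $\ \eta(\psi h)=\rho\hat Q(u/(1+R))$ and $(\tilde\eta-\eta)A^*u=Q(Ru)$. It follows that

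$$(\tilde\eta-\eta)f-Lf=(\hat\eta-\eta)(\psi h)+\hat\eta\frac{\psi^2h}{1-\psi}-\rho(\hat Q-Q)(Ru)+\rho\hat Q\frac{R^2u}{1+R}.$$

Expanding $\psi_1$ in the orthonormal basis bounds the first term by $O_P(d^{3/2}/n+\tau_d/\sqrt n)\|h\|$. By the Cauchy–Schwarz inequality, the second term is $O_P(d^2/n)\|h\|$ and the fourth is $O_P(\tau_d)\rho\|u\|/\sqrt m$.

For the third term we use the inequality $E|\sum Y_i|^{4/3}\le2\sum E|Y_i|^{4/3}$, valid for independent centered variables [15]. With Hölder's inequality and Lemma 2.1 it gives

$$E|(\hat Q-Q)(c_ku)|\le C^km^{-1/4}\|u\|/\sqrt{k!}.$$

Multiply by the bound (3.6) on $|\Delta_k|$ for $k\le d_+$, and by the bound (3.2) for larger $k$, and sum. The third term is then $O_P(C^dm^{-1/4})\rho\|u\|/\sqrt m$. Since $m\ge d!$, we have $C^dm^{-1/4}\to0$. All four terms are therefore $o_P(\sigma(f))$. ∎

## 5. Examples

**Example 1** (Uniform Mixing Distribution). Let $\eta$ be uniform on $[a,b]$ and let $n/d\to\infty$. For either kernel,

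$$\int(\tilde F-F)^2dt=(1+o_P(1))\,\frac{b-a}{8nd}.$$

The empirical distribution function has expected loss $(b-a)/(6n)$. In this sense the mixture sample multiplies the number of direct observations by $4d/3$.

**Example 2** (Logarithmically Many Direct Observations). For $n=\lfloor\log m\rfloor$ the estimator is efficient in $L_2$, and its Wasserstein error is of order $\sqrt{\log\log m}/\log m$. This is roughly the square of the error of the direct sample alone. For $n=\lfloor\log m/\log\log m\rfloor$, relation (3.1) fails.

**Example 3** (Moments). Take the normal kernel with known support and $n\ge\log^4m$. For $f(z)=z^k$ with $k\ge1$ we have $\operatorname{Var}_\eta f/(m+n)\le\sigma^2(f)\le\|u_k\|^2/m$. By Theorem 4.1, the same estimator is efficient for each moment at rate $m^{-1/2}$ and for each $F(t)$, $a<t<b$, at rate $(nd)^{-1/2}$.

## References

[1] Bickel, P. J., and Ritov, Y. (1993). Efficient estimation using both direct and indirect observations. *Theory Probab. Appl.* **38** 194–213.

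[2] Chen, S. X., Peng, L., and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96** 711–722.

[3] Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[5] Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[6] Has'minskii, R. Z., and Ibragimov, I. A. (1983). On asymptotic efficiency in the presence of an infinite dimensional nuisance parameter. *Lecture Notes in Math.* **1021** 195–229.

[7] Hjort, N. L., McKeague, I. W., and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37** 1079–1111.

[8] Mastroianni, G., and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* **16** 37–71.

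[9] Miao, Z., Kong, W., Vinayak, R. K., Sun, W., and Han, F. (2024). Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. *J. Amer. Statist. Assoc.* **119** 394–406.

[10] Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

[11] van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli* **1** 335–341.

[12] van der Vaart, A. W. (1994). Maximum likelihood estimation with partially censored data. *Ann. Statist.* **22** 1896–1916.

[13] van der Vaart, A. W., and Wellner, J. A. (1992). Existence and consistency of maximum likelihood in upgraded mixture models. *J. Multivariate Anal.* **43** 133–146.

[14] Vardi, Y., and Zhang, C.-H. (1992). Large sample study of empirical distributions in a random-multiplicative censoring model. *Ann. Statist.* **20** 1022–1039.

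[15] von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

[16] Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
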